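# A Combinatorial Characterization of Worst-Class Learning, with Certified Robustness for Smoothed Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier that is accurate on average can fail on an entire class. Generalization bounds for the worst class, including those for smoothed classifiers, grow with the number of classes and depend on the size of the rarest one. They leave open when these costs are unavoidable. We answer this question for every hypothesis class. For arbitrary class sizes and class-wise noise levels, we determine up to polylogarithmic factors which vectors of class-wise errors a learner can guarantee. The only obstruction is an array of points from which one group of classes can take one point per row in many ways. This yields a formula for the minimax worst-class error, and a scale-sensitive characterization of worst-class certified robustness under randomized smoothing. For linear classifiers, every learner pays a factor of about the number of classes over the average error. For other hypothesis classes this factor is avoidable, but only by improper learners, and noise can be amplified polynomially. The classical multiclass dimensions do not distinguish these cases.

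## 1 Introduction

Robust models often perform very unevenly across classes (Xu et al., 2021; Li & Liu, 2023). This problem, known as robust fairness, also affects classifiers certified by randomized smoothing (Cohen et al., 2019).

Jin et al. (2025a) study it through a generalization bound. Building on Morvant et al. (2012), they bound the worst-class error of a smoothed network by a multiple of the principal eigenvalue of its empirical confusion matrix, plus a complexity term. With $K$ classes and $m_{\min}$ examples in the rarest class, that term scales as $\sqrt{K/(m_{\min}-8K)}$.

Such bounds raise a more basic question: **how much data does each class need for every class to be learned well?** Multiclass theory (Brukhim et al., 2022; Pabbaraju, 2026) concerns the average error. Uniform convergence within each class gives an upper bound. However, it ignores that a learner can award an uncertain region to whichever class would suffer most from losing it.

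We determine exactly when such exchanges help, up to polylogarithmic factors. The answer resembles Hall's marriage theorem: all classes can meet their targets unless two groups of classes are in a specific combinatorial conflict. Our contributions are the following.

- We characterize the achievable vectors of class-wise errors for every hypothesis class, all class sizes and all noise levels (Thm. 3.2). This determines the minimax worst-class error (Cor. 3.3).
- We extend the characterization to the certified error of smoothed classifiers, losing constant factors in the noise scale and radius (Thm. 4.1).
- We show that the worst-class rate of linear classifiers on $\mathbb R^d$ is $\tilde\Theta(Kd/m_{\min})$. We also separate proper from improper learning, and noiseless from noisy learning, by polynomial factors in $K$ (Sec. 5).

## 2 Preliminaries

Let $\mathcal X$ be the input space and $\mathcal Y=\{1,\dots,K\}$, with $K\ge2$. A hypothesis class $\mathcal H$ consists of maps $h:\mathcal X\to\mathcal Y\cup\{\star\}$, where $\star$ always counts as an error. Allowing $\star$ covers margin conditions (Alon et al., 2021). We make the usual measurability assumptions. The letters $c,C$ denote positive absolute constants.

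A **task** consists of a set of present classes and a distribution $\mathcal D_j$ on $\mathcal X$ for each present class $j$. The learner receives $m_j\ge1$ independent labelled examples from each $\mathcal D_j$. This is the law of an i.i.d. sample conditioned on its labels. The learner may use randomness and outputs a function $f:\mathcal X\to\mathcal Y$. It is *proper* if $f\in\mathcal H$. Write
$$\mathrm{err}_j(f)=\mathcal D_j(f\ne j),\qquad m(A)=\sum_{j\in A}m_j,\qquad M=m(\mathcal Y).$$
Thus $\mathrm{err}_j(f)$ is the $j$-th column sum of the zero-diagonal confusion matrix.

A task has **noise** $\boldsymbol\nu=(\nu_j)$ if some $h\in\mathcal H$ has $\mathrm{err}_j(h)\le\nu_j$ for all present $j$. The learner may depend on $\mathcal H$ and $\boldsymbol\nu$. When all $\nu_j$ equal $\nu$, the **minimax worst-class error** is
$$\mathcal E(\mathbf m,\nu)=\inf_{\text{learners}}\ \sup_{\text{tasks of noise }\nu}\ \mathbb E\max_j\mathrm{err}_j(f).$$

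**Randomized smoothing** replaces a base classifier $f$ on $\mathbb R^d$ by the most likely value of $f(x+v)$, where $v\sim\mathcal N(0,\sigma^2\mathbf I)$. Let $\Psi$ be the standard Gaussian CDF. We say that $f$ is *$(\sigma,R)$-certified* at $(x,j)$ if
$$\mathbb P\big(f(x+v)\ne j\big)\le\Psi(-R/\sigma).$$
The smoothed classifier then equals $j$ on the open ball of radius $R$ around $x$ (Cohen et al., 2019).

## 3 Worst-class error for every hypothesis class

We first define the combinatorial structure that governs the problem.

**Definition 3.1.** An *array* consists of:

- points $x_{ab}\in\mathcal X$ for $a\in[t]$ and $b\in[q]$, where $t\ge1$, $q\ge8$ and repetitions are allowed;
- row labels $y_1,\dots,y_t$, forming a set $J\subset\mathcal Y$;
- a nonempty set $I\subseteq\mathcal Y\setminus J$.

A transversal $s\in[q]^t$ is *captured* if some $h\in\mathcal H$ satisfies, in every row $a$,
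$$h(x_{as_a})\in I\qquad\text{and}\qquad h(x_{ab})=y_a\ \text{ for all }b\ne s_a.$$
The array is *dense* if at least $(q/4)^t$ transversals are captured.

Given positive target errors $\boldsymbol\varepsilon=(\varepsilon_j)$, put
$$k_j=m_j\varepsilon_j,\qquad k(A)=\sum_{j\in A}k_j,\qquad \bar\nu_j=\nu_j+\frac1{m_j},\qquad \rho_j=\frac{\varepsilon_j}{\bar\nu_j}.$$
A dense array **blocks** $\boldsymbol\varepsilon$ if
$$t\ge k(I)\qquad\text{and}\qquad\Big(\,tq\ge k(J)\quad\text{or}\quad q\ge\max_{j\in J}\rho_j\,\Big).\tag{1}$$

The first condition says that the classes in $I$ have too few examples to find the points they captured. The second says that the classes in $J$ cannot find them by elimination, because of either too few examples or too much noise.

**Theorem 3.2.** *Fix any $\mathcal H$, $\mathbf m$, $\boldsymbol\nu$ and $\boldsymbol\varepsilon$.*

*(a) Suppose that $\varepsilon_j\ge\bar\nu_j$ for all $j$ and no dense array blocks $\boldsymbol\varepsilon$. Let $\delta\in(0,\frac12]$ and $L=\ln(M/\delta)$. Then there is a learner such that, on every task of noise $\bar{\boldsymbol\nu}$, with probability at least $1-\delta$,*
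$$\mathrm{err}_j(f)\le CL^8\varepsilon_j\quad\text{for all present }j.$$

*(b) Suppose that a dense array blocks $\boldsymbol\varepsilon$, that all $\varepsilon_j\le1$, and that $k_i\ge C\ln(2|I|)$ for $i\in I$. Then for every learner there is a task of noise $\boldsymbol\nu$ on which, with probability at least $1/4$,*
$$\mathrm{err}_j(f)\ge\frac{c\,\varepsilon_j}{\ln(2|I|)}\quad\text{for some present }j.$$

For equal targets, the theorem becomes a formula. With $\sup\emptyset=0$, define
$$\Gamma(\mathbf m,\nu)=\sup_{\text{dense arrays}}\ \min\Big\{1,\ \frac t{m(I)},\ \frac{tq}{m(J)}+q\nu\Big\}.$$

**Corollary 3.3.** *If $\nu\le\frac12$ and some $h\in\mathcal H$ takes two different values in $\mathcal Y$, then*
$$\frac c{\ln(2K)}\Big(\Gamma+\nu+\frac1{m_{\min}}\Big)\le\mathcal E(\mathbf m,\nu)+\frac1{m_{\min}}\le C(\ln M)^8\Big(\Gamma+\nu+\frac1{m_{\min}}\Big).$$

In particular, take $m$ examples per class and no noise. Up to logarithmic factors and an additive $1/m$, the rate is $\min\{1,\mathrm{cap}(\mathcal H)/m\}$, where the **capture dimension** is
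$$\mathrm{cap}(\mathcal H)=\sup_{\text{dense arrays}}\min\Big\{\frac t{|I|},\frac{tq}{|J|}\Big\}.$$

*Remark. For $K=2$, the capture dimension is equivalent to the VC dimension $V$. A shattered set gives $\lfloor V/8\rfloor$ rows, and Sauer's lemma gives $t=O(V)$. For large $K$ it is a new quantity (Prop. 5.2). Our results are statistical: the learner is not claimed to be efficient, and the logarithmic factors also multiply the noise level.*

### 3.1 Proof for Theorem 3.2

The upper bound starts from a binary problem between two groups of classes. Call a nonempty set of classes *homogeneous* if its values $\rho_j$ are within a factor of two of each other. In the next two lemmas, assume the hypotheses of (a), and let $I,J$ be disjoint homogeneous sets with $k(I)\le k(J)$.

For $A\in\{I,J\}$, put $n_A=\lceil10^9Lk(A)\rceil$. Also put
$$z_I=\lfloor100k(I)\rfloor,\qquad z_j=\lfloor10Lk_j/\rho_j\rfloor\quad(j\in J).$$
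A labelled sequence is *admissible* if some $h\in\mathcal H$ mislabels at most $z_I$ of its examples with labels in $I$, and at most $z_j$ of its examples with label $j$ for each $j\in J$.

**Lemma 3.4.** *There is a randomized rule with the following property. Let $Q_I,Q_J$ be any distributions of examples with labels in $I,J$ respectively. From $n_I$ and $n_J$ independent draws, the rule builds $g:\mathcal X\to\{I,J\}$. For either $A\in\{I,J\}$ and an independent test example $(x,y)\sim Q_A$,*
$$\mathbb P\big(g(x)\ne A,\text{ and the sample together with }(x,y)\text{ is admissible}\big)\le\tfrac25.$$

**Sketch of proof.** *We repeatedly delete low-degree vertices from a bipartite one-inclusion graph. If every vertex is deleted, the deletion order gives the rule. Otherwise, walks in the remaining graph capture many sequences of points, and random subsampling turns these into a blocking array. App. A gives the full proof.* □

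**Lemma 3.5.** *Let $P\ge1$, and consider a task of noise $\bar{\boldsymbol\nu}$ in which the classes of $I\cup J$ are present. There is a learner that uses $O(L)$ batches, each with an independent $\mathrm{Poisson}(m_j/P)$ number of fresh examples from every $j\in I\cup J$. It returns $g:\mathcal X\to\{I,J\}$ with*
$$\mathbb E\sum_{j\in A}m_j\mathcal D_j(g\ne A)\le CPL^2k(A)\qquad\text{for both }A\in\{I,J\}.$$

**Sketch of proof.** *We boost Lem. 3.4 with a separate potential for each side. App. B gives the full proof.* □

To obtain (a), we combine these binary classifiers so that each group has small average error. We then regroup the classes according to how often they have failed. A plurality vote over logarithmically many rounds protects every class (App. C).

For (b), we draw a captured transversal at random. A change of measure shows that the sample cannot confine it to a small part of the array (App. D).

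**Proof of Corollary 3.3.** Let $\varepsilon=\Gamma+\nu+1/m_{\min}$. We may assume $\varepsilon\le1$. Every array has $m(J)\le t\max_{j\in J}m_j$, so either alternative in (1) implies $tq/m(J)+q\nu\ge\varepsilon$. An array blocking the constant target $\varepsilon$ would therefore give $\Gamma\ge\varepsilon$, which is false. Part (a) with $\delta=1/M$ proves the upper bound.

Conversely, an array with value $\gamma$ in the definition of $\Gamma$ blocks the constant target $\gamma/2$. Either (b) applies, or $\gamma<2C\ln(2|I|)/m_{\min}$. In both cases,
$$\mathcal E(\mathbf m,\nu)+\frac1{m_{\min}}\ge\frac{c\gamma}{\ln(2|I|)}.\tag{2}$$
Finally, take $x,x'$ with different labels under some $h$. Give these two classes the laws $(1-\nu)\delta_x+\nu\delta_{x'}$ and $\nu\delta_x+(1-\nu)\delta_{x'}$. The two errors of any classifier sum to at least $2\nu$, so $\mathcal E\ge\nu$. □

## 4 Worst-class certified robustness of smoothed classifiers

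Let $\mathcal F$ be any family of base classifiers, and let $\sigma,R>0$. Each $f\in\mathcal F$ defines a hypothesis that sends $x$ to $j$ if $f$ is $(\sigma,R)$-certified at $(x,j)$, and to $\star$ if there is no such $j$. Call the resulting class $\mathcal H_{\sigma,R}$.

A task has noise $\boldsymbol\nu$ for $\mathcal H_{\sigma,R}$ precisely when some smoothed member of $\mathcal F$ has class-wise certified errors at most $\nu_j$. For every $\sigma$ and $R$, Thm. 3.2 therefore characterizes the clean errors achievable on such tasks. When $R/\sigma$ is at least of order $\sqrt{\ln M}$, the learned classifier can also be certified.

**Theorem 4.1.** *Let $r=R^2/\sigma^2\ge50+8\ln M$, $\delta\in(0,\frac12]$, and $\varepsilon_j\ge\bar\nu_j$ for all $j$. Suppose no dense array of $\mathcal H_{\sigma/\sqrt2,R/2}$ blocks $\boldsymbol\varepsilon$. Then there is a learner that, on every task of noise $\boldsymbol\nu$ for $\mathcal H_{\sigma,R}$, returns with probability at least $1-\delta$ a base classifier $g$ satisfying*
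$$\mathcal D_j\big(g\text{ is not }(\sigma/\sqrt2,R/10)\text{-certified at }(x,j)\big)\le Cr^2\ln^8(Mr/\delta)\,\varepsilon_j$$
*for all present $j$.*

**Sketch of proof.** *We split the Gaussian noise into two halves. After the first half is added, a certified point remains certified at the smaller scale with overwhelming probability. We then boost over this noise, calling Thm. 3.2(a) in each round. App. E gives the full proof.* □

The converse is Thm. 3.2(b) for $\mathcal H_{\sigma,R}$, because certified error is at least clean error. As with margin dimensions, the two directions use scales that differ by constant factors.

## 5 Consequences

**Linear classifiers pay the full factor $K$.**

**Proposition 5.1.** *Let $\mathcal H$ consist of the argmax rules of $K$ affine scores on $\mathbb R^d$, with $d\ge4$. For all class sizes,*
$$\mathcal E(\mathbf m,0)+1/m_{\min}\ge c\min\{1,Kd/m_{\min}\}.$$

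*Proof.* Let $I$ contain only the rarest class, and give it score $0$. Put $p=\lfloor(d-2)/2\rfloor$. Choose distinct unit vectors $u_j\in\mathbb R^2$ for the other classes. For class $j$, arrange the points
$$(u_j,n,n^2,\dots,n^{2p}),\qquad n=1,\dots,pq,$$
padded with a zero if necessary, into $p$ rows of length $q$.

Suppose a transversal selects $n_1,\dots,n_p$ in these rows. At the point $(u,n,\dots,n^{2p})$, give class $j$ the score
$$\prod_{a=1}^p(n-n_a)^2-\tfrac12-A\big(1-\langle u_j,u\rangle\big).$$
This is affine in the coordinates. For large $A$, it is positive on the unselected points of class $j$ and negative on the rest of the array. Hence every transversal is captured. Here $t=(K-1)p$ and $q$ is arbitrary, so (2) gives the claim. □

Each decision region is an intersection of $K-1$ halfspaces, so any consistent classifier matches this rate up to logarithms (Blumer et al., 1989). With $m$ examples per class, the class-averaged error can be made $\tilde O(d/m)$ (Daniely et al., 2015). Protecting the worst class thus costs a factor $\tilde\Theta(K)$. More data from the frequent classes does not remove the lower bound.

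The array above is finite and has strict margins. After dilation, it gives the same lower bound for smoothed linear classifiers at any $(\sigma,R)$.

**Other classes avoid the factor $K$.** Let $\mathcal X=[K-1]\times[q]$ with $q\ge8$. For $s\in[q]^{K-1}$, let $h_s(a,b)=K$ if $b=s_a$, and $h_s(a,b)=a$ otherwise. Write $\mathcal H_q$ for this class.

**Proposition 5.2.** *For $\mathcal H_q$ with $m$ examples per class:*

1. *$\mathcal E(\mathbf m,0)\le C(q+\ln K)/m$.*
2. *If $m\le(K-1)/2$, every proper learner has expected worst-class error at least $3/7$ on some noiseless task.*
3. *$\mathcal E(\mathbf m,\nu)+1/m\ge c\min\{1,\,K/m,\,q/m+q\nu\}$.*

*Proof.* For the first claim, predict $a<K$ on points seen with label $a$, and $K$ elsewhere. Class $K$ has no error. The unseen mass of any other class exceeds $u$ with probability at most $2^qe^{-mu}$. Take a union bound and integrate.

For the second, draw $s$ uniformly. Make class $K$ uniform on its points, and make each other class a point mass at a uniformly chosen point of its region. At least half the rows contain no example of class $K$. In such a row, $s_a$ is conditionally uniform among $q-1$ possibilities, so a proper learner misses it with probability at least $6/7$.

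The third claim is (2) applied to the array $\mathcal X$. □

This example has three implications.

- **Proper learning is costly.** For $q=8$, every method that selects a member of the class needs $\Omega(K)$ examples per class, whatever regularizer it uses. An improper learner needs only $O(\ln K)$.
- **Noise is amplified.** For large $K$, take $q=\lceil\sqrt K\rceil$, $m=K$ and $\nu=1/q$. The noiseless rate and the noise level are both $O(K^{-1/2})$, yet every learner has constant worst-class error.
- **Classical dimensions do not determine the rate.** The Natarajan, graph and Daniely–Shalev-Shwartz (DS) dimensions equal $K-1$ for every $q$. The one-versus-rest VC dimensions are also independent of $q$. Nevertheless, the noiseless rate ranges from $\tilde O(1/m)$ to $\Omega(\min\{1,K/m\})$.

## 6 Related work

Morvant et al. (2012) proved PAC-Bayesian bounds for confusion matrices. Their approach was developed for adversarial training, smoothing and long-tailed recognition by Jin et al. (2025b), Jin et al. (2025a) and Zhu et al. (2026), respectively. These works give upper bounds and motivate regularizers. They do not determine what the best learner can achieve.

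For average error, multiclass learnability is characterized by the DS dimension (Daniely & Shalev-Shwartz, 2014; Brukhim et al., 2022), with recent sharp results by Pabbaraju (2026). Montasser (2026) and Hanneke & Shaeiri (2026) obtained linear and then optimal VC rates for average adversarial error. Hopkins et al. (2022) relate noisy to noiseless learning in many models. Prop. 5.2 limits any such reduction for the per-class sample size.

Multi-distribution learning controls the largest of several errors (Blum et al., 2017; Peng, 2024; Zhang et al., 2024). It studies total sample size, usually with adaptive sampling, in terms of VC dimension. Our sample sizes are fixed, each distribution carries its own label, and the rate is determined separately for every hypothesis class.

Several of our tools are borrowed. Lem. 3.4 adapts the one-inclusion method of Haussler et al. (1994). Lem. 3.5 uses the boosting potential of Freund (1995). App. C follows the reweighting schemes of Chen et al. (2018) and Nguyen & Zakynthinou (2018). Boosting over perturbations appears in Montasser et al. (2020). A single row of an array resembles a star in the sense of Hanneke & Yang (2015), and dense families of transversals resemble the list pseudo-cubes of Charikar & Pabbaraju (2023). Prop. 5.1 uses the classical neighborliness of the moment curve. To our knowledge, condition (1) and the resulting characterization are new.

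## 7 Conclusion

Dense arrays determine, up to polylogarithmic factors, which class-wise errors can be guaranteed from given class sizes and noise levels. They identify when the number of classes and the size of the rarest class are real obstacles, both for clean error and for smoothing certificates. Efficient algorithms, sharp logarithmic factors and the exact coefficient of the noise level remain open.

## Impact Statement

This work is theoretical. It may help in deciding how much data is needed before a guarantee is claimed for every class.

## A Proof for Lemma 3.4

Fix a sequence of $n_I+n_J+1$ points. Form a graph whose vertices are its admissible labellings in $I\cup J$ of two types. An *$I$-vertex* has $n_I+1$ labels in $I$, and a *$J$-vertex* has $n_J+1$ labels in $J$. Vertices of opposite types are adjacent *at position $p$* if they differ only at $p$.

Call a position *flippable* for a vertex if it has a surviving neighbor there. For an $A$-vertex, every flippable position has its label in $A$. Repeatedly delete an $A$-vertex with at most $\frac25(n_A+1)$ flippable positions, for either $A$, breaking ties in a fixed way.

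**Case 1: for every sequence, all vertices are deleted.** Put the training points and the test point in a uniformly random order. Among the vertices that extend the known labels, find the one deleted last and predict its type. If there is none, predict arbitrarily.

Suppose the true labelling is admissible and the prediction is wrong. Then the test position was flippable when that labelling was deleted. Given the ordered labelled sequence, the test position is uniform among the $n_A+1$ positions on its side. This gives the bound $2/5$.

**Case 2: for some sequence, vertices survive.** We construct a blocking array, contradicting the hypothesis of (a). Each surviving $A$-vertex has more than $\frac25(n_A+1)$ flippable positions, so both types survive.

Start at a surviving $I$-vertex. Let $W$ be its $n_J$ positions with labels in $J$, and let $W_j$ be those labelled $j$. Put $\tau=\lceil10^4k(I)\rceil$. Then
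$$z_I\le\tau/100,\qquad\tau\le n_I/100\le n_J/100.$$

*Step 1: many walks.* We make $\tau$ double moves. The first half of a move flips a position outside $W$ from $I$ to $J$. The second half flips a position of $W$ from $J$ to $I$, which we call a *pick*.

The first half is always possible, since more than $\frac25n_I$ positions are flippable and fewer than $\tau$ of them are earlier picks. For the second half, at least $\frac25n_J-\tau\ge0.39n_J$ positions of $W$ are flippable. We forbid a pick in $W_j$ in two situations:

- $|W_j|<n_Jk_j/(100k(J))$;
- $W_j$ already contains at least $100\tau|W_j|/n_J$ picks.

Each restriction excludes at most $n_J/100$ positions. Make all choices other than the picks by a fixed rule. We obtain at least $(0.37n_J)^\tau$ sequences of picks, which we call *good*.

For each good sequence, fix an $h$ witnessing admissibility of the final vertex. It maps all but at most $z_I$ picks into $I$. If $W_j$ contains a pick, the fraction of $W_j$ that $h$ does not label $j$ is at most
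$$\frac{z_j+1}{|W_j|}+\frac{100\tau}{n_J}\le\frac{1100}{10^9\rho_j}+\frac{10001}{10^7}\cdot\frac{k(I)}{k(J)}.\tag{3}$$
Here we used $k_j/\rho_j=m_j\bar\nu_j\ge1$, $k(I)\ge1$ and $L\ge1$.

Set
$$q=\Big\lceil8\min\Big\{\max_{j\in J}\rho_j,\ \frac{k(J)}{k(I)}\Big\}\Big\rceil.$$
The minimum is at least $1$, so $q\ge8$ and $q$ is at most nine times the minimum. By homogeneity, $q$ times the right side of (3) is at most $0.01$.

*Step 2: a random array.* Generate $\tau$ independent rows. Each row takes label $j$ with probability $|W_j|/n_J$, and then takes $q$ independent uniform positions of $W_j$.

Fix a transversal. Its positions are independent and uniform on $W$, so they form a good sequence with probability at least $0.37^\tau$. Condition on such a sequence. By (3), independently in each row, its $h$ gives the row label to all the other entries with probability at least $0.99$.

Thus, with probability at least $0.366^\tau$, the transversal is captured after deleting some set of $z_I$ rows. There are at most $(100e)^{\tau/100}\le1.06^\tau$ such sets. By averaging, some array and some fixed deletion leave $t=\tau-z_I\ge0.99\tau$ rows in which the captured fraction is at least
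$$(0.366/1.06)^\tau\ge0.34^\tau\ge4^{-t}.$$

This array is dense, and $t\ge k(I)$. By the choice of $q$, either $q\ge\max_{j\in J}\rho_j$ or $tq\ge k(J)$. These inequalities persist when $J$ is replaced by the row labels actually used. The array therefore blocks $\boldsymbol\varepsilon$. □

## B Proof for Lemma 3.5

Let $h^*$ witness the noise bound. For $A\in\{I,J\}$, define the finite measure
$$\mu_A=\sum_{j\in A}\frac{m_j}P\,\mathcal D_j\otimes\delta_j.$$
A batch is a Poisson process with intensity $\mu_I+\mu_J$. The $\mu_A$-mass of examples mislabelled by $h^*$ is at most $k(A)$.

By Markov's inequality, a batch contains more than $z_I$ such examples on side $I$ with probability at most $0.01$. In class $j\in J$, their number is Poisson with mean at most $k_j/\rho_j$, and $k_j/\rho_j\ge1$. The exponential moment bound shows that it exceeds $z_j$ with probability at most $e^{-8L}$. Hence all these limits hold with probability at least $0.98$.

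We run $T_1=\lceil100L\rceil$ rounds. Put $\theta=0.42$ and
$$\psi_u(e)=\mathbb P\big(e+\mathrm{Bin}(T_1-u,\theta)\ge T_1/2\big).$$
Let $e_u(x,y)$ count how many of the first $u$ classifiers put $(x,y)$ on the wrong side. The potential of side $A$ is $\int\psi_u(e_u)\,d\mu_A$. By Hoeffding's inequality, it starts at most at $Me^{-2(0.08)^2T_1}\le1$.

In round $u$, draw a batch and accept each example with probability
$$w=\psi_u(e_{u-1}+1)-\psi_u(e_{u-1})\in[0,1].$$
Call side $A$ *short* if fewer than $n_A$ of its examples are accepted. Choose the classifier $g_u$ as follows:

- If neither side is short, apply Lem. 3.4 to $n_I$ and $n_J$ randomly selected accepted examples.
- If exactly one side is short, predict the other side everywhere.
- If both are short, predict arbitrarily.

Condition on the earlier rounds. Let $\omega_A=\int w\,d\mu_A$. If $\omega_A=0$, the potential of side $A$ is unchanged. Otherwise, put $Q_A=w\mu_A/\omega_A$. The recursion
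$$\psi_{u-1}(e)=\theta\psi_u(e+1)+(1-\theta)\psi_u(e)$$
shows that the potential changes by $\omega_A\big(Q_A(g_u\ne A)-\theta\big)$.

Given their numbers, the accepted examples are independent draws from $Q_I$ and $Q_J$. If the batch obeys the limits and $h^*$ labels the test example correctly, the combined sequence is admissible. Lem. 3.4 therefore gives
$$\mathbb E\,Q_A(g_u\ne A)\le\mathbb P(A\text{ is short})+0.4+0.02+\frac{k(A)}{\omega_A}.$$
For $N\sim\mathrm{Poisson}(\omega)$, we have $\omega\,\mathbb P(N<n)=\mathbb E[N\mathbf 1_{N\le n}]\le n$. So the expected increase of the potential is at most $n_A+k(A)$.

The final potential bounds the $\mu_A$-error of the majority vote. Its expectation is at most $1+T_1(n_A+k(A))\le CL^2k(A)$. Multiplying by $P$ completes the proof. □

## C Proof for Theorem 3.2(a)

Put $T_2=\lceil20L\rceil$, $P=C_1L^4$ and $\Lambda=C_2L^8$, where $C_1$ and then $C_2$ are chosen large enough. Ignore all classes with $800\Lambda\varepsilon_j\ge1$, since their guarantee is trivial. The remaining classes satisfy
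$$m_j\ge800\Lambda,\qquad1\le k_j\le m_j,\qquad1\le\rho_j\le M.$$
We first assume an unlimited supply of examples, and count them at the end.

The learner runs $T_2$ rounds. Let $\phi_j$ be the number of rounds in which class $j$ has been flagged, as defined below.

**One round.** Group the classes by the pair $(\phi_j,\lfloor\log_2\rho_j\rfloor)$. This gives $O(L^2)$ homogeneous groups. Encode the labels by $\lceil\log_2K\rceil$ bits. Apply Lem. 3.5 to every pair of groups, and to every nontrivial split of a group by one bit. In each call, the side with smaller $k(\cdot)$ plays the role of $I$.

Given $x$, select the group that wins all its comparisons, and then decode the label within that group. Predict arbitrarily if either step fails. Call this classifier $f_u$. It is correct whenever all binary classifiers involving the true class are correct. A union bound gives, for every group $A$,
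$$\mathbb E\sum_{j\in A}k_j\frac{\mathrm{err}_j(f_u)}{\varepsilon_j}\le CPL^4k(A)\le\Lambda k(A).\tag{4}$$
This holds conditionally on the earlier rounds.

Evaluate $f_u$ on $\lfloor m_j/(2T_2)\rfloor$ fresh examples of each class. *Flag* class $j$ if its empirical error is at least $100\Lambda\varepsilon_j$.

**No class is flagged often.** By (4) and Markov's inequality, the expected total of $k_j$ over the flagged classes of $A$ is at most $k(A)/100$. Since $\phi_j$ is constant on each group, the expectation of $\sum_jk_j2^{\phi_j}$ grows by a factor of at most $1.01$ per round. This sum starts at most at $M$, and every $k_j\ge1$. Therefore
$$\mathbb P\big(\exists j:\phi_j\ge T_2/4\big)\le M(1.01\cdot2^{-1/4})^{T_2}\le\delta/3.$$

**Unflagged classes have small error.** If $\mathrm{err}_j(f_u)\ge200\Lambda\varepsilon_j$, the Chernoff bound shows that $j$ escapes flagging with probability at most
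$$\exp\big(-25\Lambda\varepsilon_j\lfloor m_j/(2T_2)\rfloor\big)\le\exp(-6\Lambda/T_2).$$
The sum over all classes and rounds is at most $\delta/3$.

**The output.** Return the plurality vote $f$ of $f_1,\dots,f_{T_2}$. Outside the two exceptional events, an error on class $j$ requires errors by at least $T_2/4$ classifiers from rounds in which $j$ was not flagged. Markov's inequality gives $\mathrm{err}_j(f)\le800\Lambda\varepsilon_j$.

**The sample size.** Validation uses at most $m_j/2$ examples of class $j$. Each class takes part in $O(L^4)$ batches, so for large $C_1$ its number of training examples is dominated by $\mathrm{Poisson}(m_j/10)$. This exceeds $m_j/2$ with probability at most $e^{-m_j/4}$. The sum over classes is at most $\delta/3$, and in that event we output any classifier. □

## D Proof for Theorem 3.2(b)

Put
$$\ell=\ln(2|I|),\qquad\eta=10^{-3},\qquad\kappa=10^{-5},\qquad\theta_j=\kappa\varepsilon_j/\ell,$$
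and assume $k_i\ge\ell/\kappa$ for $i\in I$. We describe distributions on the cells $(a,b)$ of the blocking array. The actual examples are the points $x_{ab}$.

**A random task.** Draw $S$ uniformly from the captured transversals, and let $h_S$ capture it. A class $i\in I$ is present if $h_S$ assigns it at least $\eta t/|I|$ of the selected cells. In that case, let $U_i$ be uniform on those cells. Every $j\in J$ is present, and $U_j$ is uniform on the unselected cells of its rows. All other classes are absent.

Call $j\in J$ *noisy* if $\theta_j\le q\nu_j$. For noisy $j$, let $V_j$ be uniform on all cells of its rows. For every other present class, let $V_j=U_j$. Draw an anchor cell $o_j\sim U_j$ for each present class, and set
$$\mathcal D_j=(1-\theta_j)\delta_{o_j}+\theta_jV_j.$$
The hypothesis $h_S$ has error $\theta_j/q\le\nu_j$ on noisy classes and zero on the others. So the task has noise $\boldsymbol\nu$.

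The classes of $J$ that are not noisy satisfy
$$\sum_jm_j\theta_j\le2\kappa tq/\ell.\tag{5}$$
This is immediate if $tq\ge k(J)$. Otherwise $q\ge\rho_j$, so
$$\theta_j\le\frac\kappa\ell\,q\Big(\nu_j+\frac1{m_j}\Big)\le\frac{\theta_j}2+\frac{\kappa q}{\ell m_j},$$
and (5) follows from $|J|\le t$.

**The transcript.** For every $j\in I\cup J$, toss $m_j$ coins of bias $\theta_j$. For a present class, a success produces a draw from $V_j$, and a failure produces the anchor. The *transcript* consists of the coins, the present classes, the anchors, the drawn cells and the learner's randomness. It determines $f$.

Let $N_I$ be $|I|$ plus the number of successes in $I$. Let $N_J$ count the successes in the classes of $J$ that are not noisy. We have $\mathbb EN_I\le2\kappa k(I)/\ell\le2\kappa t/\ell$. By (5) and Markov's inequality, with probability at least $0.9$,
$$N_I\le40\kappa t/\ell,\qquad N_J\le40\kappa tq/\ell.\tag{6}$$

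**What small error implies.** Let $G_a=\{b:f(x_{ab})\in I\}$. Suppose $\mathrm{err}_j(f)<\eta\theta_j$ for all present $j$. The absent classes of $I$ account for at most $\eta t$ selected cells. Hence
$$|\{a:S_a\notin G_a\}|\le2\eta t,\qquad\sum_a|G_a|\le t+\eta tq.\tag{7}$$
Let $E$ be the event that (6) and (7) both hold. We show that $\mathbb P(E)\le0.6$.

**A reference law.** Define another law $\mathbb Q$ for $S$ and the transcript. The coins and the learner's randomness keep their laws. The rest is drawn independently as follows:

- $S$ is uniform on $[q]^t$, and the present subset of $I$ is uniform among all subsets.
- Each anchor or draw for a class in $I$ is $(a,S_a)$, for a uniform row $a$.
- Each anchor or draw for $j\in J$ is uniform on all cells of its rows.

On (6), the likelihood ratio satisfies
$$\frac{d\mathbb P}{d\mathbb Q}\le4^t\,2^{|I|}\Big(\frac{|I|}\eta\Big)^{N_I}\Big(\frac q{q-1}\Big)^{|J|+N_J}\le\Big(\frac{32}7\Big)^te^{506\kappa t}\le4.6^t.$$
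Here we used $|I|\le N_I$, $|J|\le t$, $q\ge8$, $\ell\ge\ln2$ and $\ln(2|I|/\eta)\le11\ell$.

Under $\mathbb Q$, condition on a transcript satisfying (6) and the second inequality of (7). The classes of $I$ reveal $S_a$ in at most $N_I\le\eta t$ rows. In all other rows, the $S_a$ are independent and uniform. The event $E$ requires $S_a\in G_a$ in at least $(1-3\eta)t$ of these rows. By the exponential Markov inequality and the AM–GM inequality, this has probability at most
$$\eta^{(1-3\eta)t}\prod_{a=1}^t\Big(1+\frac{|G_a|}{\eta q}\Big)\le\Big[\eta^{-3\eta}\Big(2\eta+\frac1q\Big)\Big]^t\le0.13^t.$$
Thus $\mathbb P(E)\le(4.6\cdot0.13)^t\le0.6$.

With probability at least $0.3$, some present class therefore has error at least $\eta\theta_j$. Averaging over the random task gives a fixed task with the same guarantee. □

## E Proof for Theorem 4.1

Put $s=\sigma/\sqrt2$. Suppose $f$ is $(\sigma,R)$-certified at $(x,j)$, and let $z\sim\mathcal N(x,s^2\mathbf I)$. The error probability of $f$ under further $\mathcal N(0,s^2\mathbf I)$ noise at $z$ has mean at most $\Psi(-\sqrt r)$. By Markov's inequality, $f$ fails to be $(s,R/2)$-certified at $(z,j)$ with probability at most
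$$\frac{\Psi(-\sqrt r)}{\Psi(-\sqrt{r/2})}\le e^{-r/4}.\tag{8}$$
The last step holds because $e^{u^2/2}\Psi(-u)$ is decreasing.

Use $T=\lfloor r/9\rfloor$ rounds. Remove the classes with $m_j<T$, since their guarantee is trivial. In each round, take $m_j'=\lfloor m_j/T\rfloor$ fresh examples of class $j$.

Let $e(z,j)$ count the classifiers from earlier rounds that mislabel $(z,j)$. Replace each example $x$ by a draw from the tilted law $Q_{x,j}$, whose density with respect to $\mathcal N(x,s^2\mathbf I)$ is proportional to $3^{e(z,j)}$. This density is at most $3^T\le e^{r/8}$. By (8), the resulting task has noise at most $\nu_j+e^{-r/8}\le\bar\nu_j$ for $\mathcal H_{s,R/2}$.

Apply Thm. 3.2(a) with confidence parameter $\delta/T$, sample sizes $m_j'$, targets $\varepsilon_jm_j/m_j'$ and noise levels $\nu_jm_j/m_j'$. The numbers $k_j$ and $\rho_j$ are unchanged, so no array blocks these targets. With probability at least $1-\delta$, the classifier $g_u$ of every round satisfies
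$$\mathbb E_{x\sim\mathcal D_j}\,Q_{x,j}(g_u\ne j)\le CT\ln^8(MT/\delta)\,\varepsilon_j\quad\text{for all remaining present }j.$$
By Markov's inequality and a union bound, all but a $CT^2\ln^8(MT/\delta)\varepsilon_j$ fraction of class $j$ satisfy $Q_{x,j}(g_u\ne j)\le0.01$ in every round.

Fix such an $x$. In each round, $\mathbb E_{z\sim\mathcal N(x,s^2\mathbf I)}3^{e(z,j)}$ grows by a factor of at most $1.02$. The plurality vote $g$ errs only when the final count satisfies $e(z,j)\ge T/2$. Hence
$$\mathbb P_z\big(g(z)\ne j\big)\le(1.02/\sqrt3)^T\le e^{-T/2}\le\tfrac13e^{-r/50},$$
where the last step uses $r\ge50$.

Finally, for standard Gaussian $Z$ and $u\ge0$, Jensen's inequality gives
$$\Psi(-u)=\tfrac12e^{-u^2/2}\,\mathbb Ee^{-u|Z|}\ge\tfrac12e^{-u^2-1/\pi}\ge\tfrac13e^{-u^2}.$$
Taking $u=R/(10s)$, so that $u^2=r/50$, shows that $g$ is $(s,R/10)$-certified at $(x,j)$. □
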